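# Calibrated Transport Costs for Distributionally Robust Optimization via Moment Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Kang, Zhang and Murthy (2017) proposed to learn the transport cost in distributionally robust optimization (DRO) from data. We ask which cost is statistically calibrated: it should protect every loss against its sampling error, and protect losses that are linear in the features by no more than that. We show that there is only one candidate among smooth Bregman divergences. It comes from the moment potential of the data distribution, and it is a Mahalanobis cost only for Gaussian data. We learn it by a convex program. For every data set and feature map, the resulting DRO penalty is at least the standard deviation penalty for all losses, and equals it for linear ones, up to dimension-free second-order terms. We deduce a distribution-free finite-sample guarantee and a chi-squared limit for the transport profile function. We also identify the limiting penalty for smooth nonlinear losses.

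## 1. Introduction

Given observations $W_1,\dots,W_n$ with empirical measure $P_n$, a data-driven DRO estimator solves
$$\min_\beta\ \sup_{Q\in\mathcal U_\delta}\mathbb E_Q[l(W,\beta)].\tag{1}$$
Here $\mathcal U_\delta$ consists of the distributions into which $P_n$ can be transported at expected cost at most $\delta$. For a loss $f$, we call
$$\Delta_\delta(f)=\sup_{Q\in\mathcal U_\delta}\mathbb E_Qf-\mathbb E_{P_n}f$$
the *penalty*. The supremum runs over those $Q$ under which $f$ is integrable.

Blanchet, Kang, Zhang and Murthy (2017) take the cost to be a squared Mahalanobis distance between feature vectors $\Phi(w)$, and fit it by metric learning. They explain that the *size* of $\mathcal U_\delta$ can be derived from a confidence level. Our goal is to find out whether the same statistical principle determines its *shape*.

Our main contribution is to show that it does, once the quadratic form is replaced by a general convex function. We construct a Bregman cost from the features $\Phi(W_i)$ alone. Let $\sigma_n(f)$ be the standard deviation of $f$ under $P_n$, and let $B_n(f)=\max_if(W_i)-\min_if(W_i)$. Then, for every data set and every $\delta>0$,
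$$\Delta_\delta(f)\ge\sqrt{2\delta}\,\sigma_n(f)-eB_n(f)\,\delta\qquad\text{for every }f,\tag{2}$$
$$\Delta_\delta(f)\le\sqrt{2\delta}\,\sigma_n(f)+\tfrac16B_n(f)\,\delta\qquad\text{for every }f\text{ affine in }\Phi.\tag{3}$$
Thus the radius $q^2/(2n)$ buys $q$ standard errors of protection, whatever the distribution or the number of features.

Let us compare this with earlier work. For a fixed cost, the radius of Blanchet, Kang and Murthy (2019) is a quantile of a limit law that depends on the unknown distribution. The finite-sample radius of Gao (2023) involves the constant in a transport-entropy inequality, which that distribution must satisfy. Azizian, Iutzeler and Malick (2023) and Le and Malick (2025) obtain exact guarantees, uniform over a class of losses, with constants that depend on the class and the distribution. Ohnemus et al. (2025) train the cost for a given loss and enforce coverage by a bootstrap heuristic. Bregman costs with a prescribed generator appear in Guo, Hong and Yang (2017) and Tam and Pesenti (2025).

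Variance regularization and chi-squared limits are familiar for divergence balls, which ignore the geometry of the data (Owen, 2001; Duchi and Namkoong, 2019). Blanchet, Kuhn, Li and Taşkesen (2023) represent such balls as transport problems with additional conditional moment constraints. We know of no earlier transport cost that satisfies (2) and (3).

The closest mathematical precedents lie outside DRO. Cordero-Erausquin and Klartag (2015) developed moment measures. Bobkov and Ledoux (2000) and Cordero-Erausquin (2017) derived transport inequalities with Bregman-type costs for log-concave measures. Fathi (2019) showed that the Hessian of a smooth moment potential is a Stein kernel and yields a weighted Poincaré inequality. Cui, Tong and Zahm (2024) showed that this weight is optimal and that every optimal weight is a Stein kernel. These last results are infinitesimal counterparts of (2) and (3) for a known, smooth distribution. Our inequalities hold at every radius, for the empirical measure itself.

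## 2. Calibrated Costs: Intuition and Interpretations

Consider first a distribution $P$ on an open convex set $\Omega\subseteq\mathbb R^d$, with mean zero and finite, nonsingular covariance $\Sigma$. Write $\sigma_P(f)$ for the standard deviation and $\Delta_\delta(f;P)$ for the penalty of the transport ball around $P$. We call a cost on $\Omega$ *calibrated at $P$* if
$$\liminf_{\delta\to0}\frac{\Delta_\delta(f;P)}{\sqrt{2\delta}}\ge\sigma_P(f)\quad\text{for all Lipschitz }f,\tag{V}$$
$$\limsup_{\delta\to0}\frac{\Delta_\delta(f;P)}{\sqrt{2\delta}}\le\sigma_P(f)\quad\text{for all linear }f.\tag{E}$$

Condition (V) expresses validity: at radius $q^2/(2n)$, the penalty covers the margin $q\sigma_P(f)/\sqrt n$ required by the central limit theorem. Condition (E) expresses efficiency.

The two conditions pull in opposite directions. The cost $\frac12(x'-x)^T\Sigma^{-1}(x'-x)$ satisfies (E). Suppose, however, that $P$ has two clusters separated by a region of low density. Sampling error changes the proportions of the clusters, so (V) requires cheap transport across that region. A Mahalanobis cost can provide this only by making the same displacement cheap everywhere. A calibrated cost must therefore vary with location.

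## 3. Background on Moment Measures and the Cost Learning Procedure

### 3.1. Moment Measures

A convex function $\varphi$ with $\int e^{-\varphi}=1$ has *moment measure* $P$ if $\nabla\varphi(U)\sim P$ when $U$ has density $e^{-\varphi}$. We write $\varphi^*$ for the convex conjugate. The following known facts are needed only in Section 5. In each, $P$ is centered and is not supported on a hyperplane.

**(M1)** $P$ is the moment measure of an essentially continuous convex function $\varphi$, unique up to translation. Every finite convex function is essentially continuous (Cordero-Erausquin and Klartag, 2015, Definition 2 and Theorem 2). We call $\varphi$ the *moment potential* of $P$.

**(M2)** For every finite convex $\varphi_1$, we have $-\log\int e^{-\varphi_1}\ge\mathbb E_P[\varphi^*-\varphi_1^*]$ (ibid., Theorem 8).

**(M3)** If centered probability measures converge to $P$ in the 1-Wasserstein distance, then their moment potentials $\varphi_n$, suitably translated, satisfy $e^{-\varphi_n}\to e^{-\varphi}$ in $L^1$ (Bonnet and Rubinstein, 2026, Theorem 1.3).

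### 3.2. Learning the Cost

Let $\Phi$ be a measurable map from the sample space to $\mathbb R^k$. It may depend on the data. Put $z(w)=\Phi(w)-\mathbb E_{P_n}\Phi$ and $z_i=z(W_i)$. Let $H$ be the span of the $z_i$, and assume that $H\ne\{0\}$. We solve
$$\min_{a\in\mathbb R^n}\ J(a)=\frac1n\sum_{i=1}^na_i-\log\int_He^{-\varphi_a(u)}\,du,\qquad\varphi_a(u)=\max_i\,(u\cdot z_i-a_i).\tag{4}$$
This is the variational problem of Berman and Berndtsson (2013) and Cordero-Erausquin and Klartag (2015), written for the empirical features. It is convex by Prékopa's theorem.

Lemma 1 in Appendix A shows that a minimizer $a$ exists. Add a constant to it so that $\int e^{-\varphi_a}=1$. Write $\varphi_n=\varphi_a$, let $\mu_n$ have density $e^{-\varphi_n}$, and let $\psi_n=\varphi_n^*$, extended by $+\infty$ outside $H$. The function $\psi_n$ is finite exactly on the convex hull of the $z_i$.

The cell
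$$C_i=\{u\in H:\varphi_n(u)=u\cdot z_i-a_i\}$$
is the set of subgradients of $\psi_n$ at $z_i$ within $H$. Its $\mu_n$-mass is the empirical mass of $z_i$.

### 3.3. Using the Learned Cost in DRO

A Bregman divergence requires a subgradient at the point of departure. We supply it as a *mark*. Let $W\sim P_n$ and, given $W=W_i$, let $U\sim\mu_n(\cdot\mid C_i)$. Then $U\sim\mu_n$. Mass at $W_i$ with mark $u$ moves to $w$ at cost
$$\begin{aligned}c_n(u,w)&=\psi_n(z(w))-\psi_n(z_i)-u\cdot(z(w)-z_i)\\&=\varphi_n(u)+\psi_n(z(w))-u\cdot z(w).\end{aligned}\tag{5}$$
This cost is nonnegative and $c_n(U,W)=0$. From now on,
$$\mathcal U_\delta=\{\text{law of }W':\ \mathbb E\,c_n(U,W')\le\delta\},$$
where $W'$ may be coupled with $(W,U)$ in any way. This set is a deterministic function of the data. Section 6 shows that one sampled mark per observation gives nearly the same penalty.

## 4. Data Driven Cost Selection and Variance Regularization

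The following is our main result. All proofs are in the appendices.

**Theorem 1 (DRO Representation for Variance Regularization).** *For every data set, every $\Phi$ and every $\delta>0$:*

*(a) Inequality (2) holds for every measurable $f$, even if mass may move only between observations.*

*(b) Inequality (3) holds for every $f$ of the form $b+\theta\cdot\Phi$.*

*(c) If $f$ is as in (b) and $\ell$ is nondecreasing and 1-Lipschitz, then $\Delta_\delta(\ell\circ f)\le\Delta_\delta(f)$.*

For linear regression, let $\Phi(x,y)$ list the linear and quadratic monomials in $(x,y)$. Every squared loss $l_\beta=(y-x^T\beta)^2$ is affine in $\Phi$. Hence one cost gives, for all $\beta$,
$$\Big|\sup_{Q\in\mathcal U_\delta}\mathbb E_Ql_\beta-\mathbb E_{P_n}l_\beta-\sqrt{2\delta\operatorname{Var}_{P_n}(l_\beta)}\Big|\le eB_n(l_\beta)\,\delta.$$

For the logistic or hinge loss, take $\Phi(x,y)=yx$, with empirical covariance $\Sigma_n$. Up to terms of order $\delta$, the penalty lies between $\sqrt{2\delta}\,\sigma_n(l_\beta)$ and $\sqrt{2\delta\,\beta^T\Sigma_n\beta}$. The latter is an adaptive regularizer of the kind studied by Blanchet, Kang, Zhang and Murthy (2017).

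A finite-sample guarantee must also let some mass reach regions that the sample has missed. For $\kappa>0$, let $\Delta^\kappa_\delta$ be the penalty for the capped cost $\min(c_n,\kappa)$.

**Theorem 2 (Distribution-Free Coverage).** *Let the $W_i$ be i.i.d. from any distribution $P$, and let $f$ be a fixed $P$-integrable function. For $\alpha\in(0,1)$, put $L=\log(1/\alpha)$ and $\delta=(e^\kappa+\kappa)L/n$. With probability at least $1-\alpha$, simultaneously for all feature maps,*
$$\mathbb E_Pf\le\mathbb E_{P_n}f+\Delta^\kappa_\delta(f).$$
*If $\kappa=(L/n)^{1/4}\le1$, then every $f$ that is affine in $\Phi$ satisfies*
$$\Delta^\kappa_\delta(f)\le\sigma_n(f)\sqrt{2L/n}+6\,(\sup f-\inf f)\,(L/n)^{3/4}.$$

The features, the cost and the center can therefore all be fitted on the same sample. To cover $N$ losses at once, replace $\alpha$ by $\alpha/N$.

We next consider confidence regions. For an estimating function $h$ with values in $\mathbb R^m$, the profile function of Blanchet, Kang and Murthy (2019) is
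$$R_n=\inf\{\delta>0:\ \mathbb E_Qh=0\text{ for some }Q\in\mathcal U_\delta\}.$$

**Theorem 3 (Wilks' Theorem).** *Let the $W_i$ be i.i.d., and let $h(W_1)$ have mean zero and finite, nonsingular covariance. Let $\bar h$ and $S_n$ be its empirical mean and covariance, and put $T_n=n\bar h^TS_n^{-1}\bar h$. For any sequence of feature maps,*
$$2nR_n\le T_n+o_P(1).$$
*If the components of $h$ are affine in the features, then $2nR_n=T_n+o_P(1)$, and so $2nR_n\Rightarrow\chi^2_m$.*

For example, use the quadratic features above, and let $2n\delta$ be the $(1-\alpha)$-quantile of $\chi^2_m$. The set of least squares coefficients of distributions in $\mathcal U_\delta$ then has limiting coverage exactly $1-\alpha$. The linear model may be misspecified and the errors heteroskedastic.

## 5. The Limiting Cost and Adaptive Regularization

Return to the setting of Section 2. Call $\psi\in C^2(\Omega)$ *regular* if its Hessian is positive definite and $\nabla\psi(\Omega)=\mathbb R^d$. Its Bregman cost is
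$$c_\psi(x,x')=\psi(x')-\psi(x)-\nabla\psi(x)\cdot(x'-x).$$
The next result shows that the choice made in (4) is forced.

**Theorem 4 (Uniqueness of the Calibrated Cost).** *Let $\psi$ be regular. If $c_\psi$ is calibrated at $P$, then $\psi^*$ is, up to an additive constant, the moment potential of $P$. The converse holds when $\Omega$ is bounded.*

Translating $\psi^*$ leaves $c_\psi$ unchanged, so at most one regular Bregman cost is calibrated. A quadratic potential has a Gaussian moment measure. Hence a positive definite Mahalanobis cost on $\mathbb R^d$ can be calibrated only at a Gaussian distribution.

We can also determine what the learned cost does to nonlinear losses.

**Theorem 5 (Limiting Adaptive Regularization).** *Let the observations $X_i$ be i.i.d. from $P$, and let $\Phi$ be the identity on $\mathbb R^d$. Assume that the moment potential $\varphi$ of $P$ is finite and $C^2$. Let $f$ be $C^1$ with bounded gradient, and let $0<\delta_n=O(1/n)$. Then, almost surely,*
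$$\frac{\Delta_{\delta_n}(f)^2}{2\delta_n}\longrightarrow\mathcal E(f)=\mathbb E\big[\nabla f(X)^T\,\nabla^2\varphi(U)\,\nabla f(X)\big],$$
*where $U$ has density $e^{-\varphi}$ and $X=\nabla\varphi(U)$.*

Thus the learned cost penalizes gradients, with Fathi's Stein kernel as the weight. For Gaussian data, $\nabla^2\varphi=\Sigma$, and we recover the gradient penalty of a Mahalanobis cost (compare Bartl et al., 2021). The conclusion holds in every fixed dimension, although for $d>2$ the typical distance between neighboring observations is much larger than $\sqrt{\delta_n}$.

## 6. Solving DRO with the Learned Cost

When the $z_i$ are distinct, $\partial J/\partial a_i=1/n-p_i(a)$. Here $p_i(a)$ is the probability of cell $i$ under the log-concave density proportional to $e^{-\varphi_a}$. One draw from this density therefore gives an unbiased gradient for (4). Bonnet and Rubinstein (2026) describe a Newton method for the same discrete problem.

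To solve (1), draw independent marks $U_i\sim\mu_n(\cdot\mid C_i)$ and charge $c_n(U_i,w)$ for moving observation $i$ to $w$. This is an ordinary transport problem with $n$ sources. Its penalty is
$$\widehat\Delta_\delta(f)=\inf_{\lambda>0}\Big\{\lambda\delta+\frac1n\sum_i\sup_w\big[f(w)-f(W_i)-\lambda c_n(U_i,w)\big]\Big\}.\tag{6}$$

**Proposition 1.** *Suppose that, on the points of finite cost, $f$ takes values in an interval of length $B>0$. For $0<\epsilon\le1/2$, conditionally on the data,*
$$\mathbb P\big(|\widehat\Delta_\delta(f)-\Delta_\delta(f)|>2\epsilon\Delta_\delta(f)\big)\le(1+1/\epsilon)\exp\Big(-\frac{n\epsilon^2\Delta_\delta(f)}{2B}\Big).$$

For a bounded loss with positive variance and $\delta$ of order $1/n$, the relative error is therefore $O_P(n^{-1/4}\sqrt{\log n})$.

## 7. Examples

### 7.1. Comparison with Learned Mahalanobis Costs

Let $P$ be the equal mixture of the uniform laws on the centered spheres of radii $\sqrt d/5$ and $7\sqrt d/5$ in $\mathbb R^d$. Its covariance is the identity. Let $f$ take values in $[0,1]$, vanish for $|x|\le6\sqrt d/5$, and equal one on the outer sphere.

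Consider any cost $\omega(x'-x)\ge0$ with $\omega(0)=0$, and any radius. Both may depend on the sample. Denote the penalty by $\Delta^\omega$.

**Proposition 2.** *If $\Delta^\omega(f)>s>0$, then $\Delta^\omega(\theta\cdot x)\ge s\sqrt d$ for some unit vector $\theta$. If $\omega$ is a quadratic form, then $\Delta^\omega(\theta\cdot x)\ge\sqrt{sd}$.*

By the central limit theorem, 95% coverage of $\mathbb E_Pf$ requires $\Delta^\omega(f)>1/(2\sqrt n)$ with probability at least $0.1$ for large $n$. On that event, some unit linear loss has a penalty of order at least $\sqrt{d/n}$. For a squared Mahalanobis cost, the order is at least $\sqrt d\,n^{-1/4}$.

By contrast, use the cost (5) with $\Phi(x)=x$ and $\delta=1.65^2/(2n)$. By Theorem 1, it attains this coverage asymptotically. All unit linear penalties are at most $(1.65+o_P(1))/\sqrt n$.

### 7.2. Saturated Features

Suppose that the $z_i$ are affinely independent. The map $u\mapsto(c_n(u,W_j))_{j\ne i}$ is then an affine bijection from $C_i$ onto the nonnegative orthant. Moreover, $\sum_jc_n(u,W_j)=n\varphi_n(u)+\sum_ja_j$. Hence the costs $c_n(U_i,W_j)$, $j\ne i$, are independent exponential variables with mean $n$.

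Every function on the sample is now affine in $\Phi$. Transport between observations therefore gives variance regularization for all losses, and no geometry remains. The feature map controls the passage from the gradient penalty of Theorem 5 to this extreme.

## 8. Conclusion and Discussion

Validity for all losses and efficiency for linear losses together determine the Bregman cost. Its empirical version solves a convex program, and its radius can be read off from the confidence level.

The results have several limits. Uniqueness is proved within regular Bregman costs. Theorem 2 concerns the marked ball, and the sampled version carries the additional error in Proposition 1. The adversary must be allowed to move responses, since otherwise a loss depending only on the response receives no protection. Finally, we give no running-time bound for (4) and no numerical study.

## Appendix A. Proof of Theorem 1

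We begin with three lemmas. The first is the finite case of the construction of Cordero-Erausquin and Klartag (2015). The second is the usual DRO duality (Blanchet and Murthy, 2019). A bar denotes an empirical mean.

**Lemma 1.** *Problem (4) has a minimizer. For any normalized minimizer, $\psi_n(z_i)=a_i$, and $\nabla\varphi_n$ maps $\mu_n$ to the empirical law of the $z_i$.*

*Proof.* The origin is interior to the convex hull of the $z_i$ in $H$. Hence $\max_iu\cdot z_i\ge\gamma|u|$ for some $\gamma>0$, and $J$ is finite and continuous.

The substitution $a_i\mapsto a_i+s+v\cdot z_i$ preserves $J$. We may thus assume $\varphi_a\ge0=\varphi_a(0)$, which gives $a_i\ge0$. With $A=\max_ia_i$, we have $\varphi_a(u)\ge(\gamma|u|-A)_+$. Consequently
$$J(a)\ge A/n-(\dim H)\log(1+A)-C,$$
and a minimizer exists.

Replacing each $a_i$ by $\varphi_a^*(z_i)\le a_i$ does not change $\varphi_a$. Minimality therefore gives $\psi_n(z_i)=a_i$.

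Finally, add $s$ to every $a_j$ with $z_j=z_i$ and differentiate $J$ at $s=0$. Dominated convergence gives $\mu_n(C_i)=\#\{j:z_j=z_i\}/n$. ∎

**Lemma 2.** *For $t>0$, let $K_f(t)=\mathbb E\sup_w\{t(f(w)-f(W))-c_n(U,w)\}$. Then $K_f(t)/t$ is nonnegative and nondecreasing, and*
$$K_f(t)=\sup_{\delta>0}\{t\Delta_\delta(f)-\delta\},\qquad\Delta_\delta(f)=\inf_{t>0}\frac{\delta+K_f(t)}t.\tag{7}$$
*The same holds for the capped cost, for sampled marks, and for $c_\psi$ with center $P$ and Lipschitz $f$.*

*Proof.* Nonnegativity and monotonicity are immediate from the definition.

On the points of finite cost, the expression in braces is a continuous function of $(f(w),z(w),\psi_n(z(w)))$. By separability, the supremum can be taken over a fixed countable set. Let $W'$ be the best of $W$ and the first $N$ points of that set. Monotone convergence shows that $K_f(t)$ is the supremum over couplings of $\mathbb E[t(f(W')-f(W))-c_n(U,W')]$. This is the first identity.

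The function $\delta\mapsto\Delta_\delta(f)$ is nonnegative, nondecreasing and concave. If it is finite, take a supporting line at $\delta$, with slope $\lambda\ge0$. The second identity follows by choosing $t=1/\lambda$, or letting $t\to\infty$ when $\lambda=0$. Otherwise both sides are infinite.

The other costs are treated in the same way. For the capped cost, add to the countable set a sequence along which $f$ tends to its supremum. ∎

**Lemma 3.** *For a function $g$ on the sample, put $g^c(u)=\max_j\{g(W_j)-c_n(u,W_j)\}$. Then*
$$\mathbb E\,g^c(U)\ge\bar g+\tfrac12e^{-B_n(g)}\sigma_n(g)^2.$$

*Proof.* Regard $g$ as a vector in $\mathbb R^n$. By Lemma 1, $g^c=\varphi_{a-g}-\varphi_n$. The inequality $J(a-g)\ge J(a)$ therefore reads
$$\mathbb E\,e^{-g^c(U)}\le e^{-\bar g}.\tag{8}$$
We may assume $\bar g=0$. Then $-b\le g\le b'$, where $b,b'\ge0$ and $b+b'=B_n(g)$. Since $g^c(U)\ge g(W)\ge-b$,
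$$e^b\,\mathbb E[g^c(U)-g(W)]\ge\mathbb E[e^{-g(W)}-e^{-g^c(U)}]\ge\mathbb Ee^{-g(W)}-1\ge\tfrac12e^{-b'}\sigma_n(g)^2.$$
The middle step is (8), and the last is Taylor's formula. ∎

*Proof of Theorem 1.* Write $\sigma=\sigma_n(f)$, $B=B_n(f)$ and $K=K_f$.

(a) We may assume $B>0$. Lemma 3, which uses only moves between observations, gives $K(t)\ge\frac12e^{-tB}t^2\sigma^2$. For $t\le1/B$,
$$\frac{\delta+K(t)}t\ge\frac{e^{tB}\delta}t+\frac{e^{-tB}t\sigma^2}2-\delta\,\frac{e^{tB}-1}t\ge\sqrt{2\delta}\,\sigma-(e-1)B\delta.$$
For $t>1/B$, monotonicity gives
$$\frac{\delta+K(t)}t\ge BK(1/B)\ge\frac{\sigma^2}{2eB}\ge\sqrt{2\delta}\,\sigma-eB\delta.$$
Now apply (7).

(b) Only points with $z(w)\in H$ have finite cost, so we may take $\theta\in H$. The case $\theta=0$ is trivial, and otherwise $\sigma>0$. By conjugacy, almost surely,
$$\sup_w\{t(f(w)-f(W))-c_n(U,w)\}=\varphi_n(U+t\theta)-\varphi_n(U)-t\theta\cdot\nabla\varphi_n(U),\tag{9}$$
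with the supremum attained at an observation.

Let $\mu^t$ be the law of $U+t\theta$. Since $\mathbb E\nabla\varphi_n(U)=0$, taking expectations gives
$$K(t)=\mathbb E[\varphi_n(U+t\theta)-\varphi_n(U)]=\mathrm{KL}(\mu^t\,\|\,\mu_n).$$
As $\varphi_n$ is Lipschitz and $U$ has a density, $K$ is differentiable, with $K'(t)=\int\theta\cdot\nabla\varphi_n\,d\mu^t$.

Under $\mu_n$, the function $\theta\cdot\nabla\varphi_n$ has the law of $f(W)-\bar f$. The entropy inequality and Bernstein's bound on the moment generating function give, for $0<s<3/B$,
$$sK'(t)\le K(t)+\log\mathbb E_{P_n}e^{s(f-\bar f)}\le K(t)+\frac{s^2\sigma^2}{2(1-sB/3)}.$$
Optimizing over $s$ yields $K'\le\sigma\sqrt{2K}+BK/3$.

The function $K$ is convex, vanishes at zero, and is positive for $t>0$. Thus $y=\sqrt{2K}$ increases from zero to infinity, and
$$y'\le\sigma+By/6.\tag{10}$$
Choose $t_0$ with $K(t_0)=\delta$, and put $y_0=\sqrt{2\delta}$. By (10) and Jensen's inequality,
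$$t_0\ge\int_0^{y_0}\frac{dy}{\sigma+By/6}\ge\frac{y_0}{\sigma+By_0/12}.$$
Therefore $\Delta_\delta(f)\le2\delta/t_0\le\sqrt{2\delta}\,\sigma+B\delta/6$. For later use, (10) also implies
$$K(t)\le\tfrac12\sigma^2t^2e^{Bt/3}.\tag{11}$$

(c) We have $\ell(s')-\ell(s)\le(s'-s)_+$, and the supremum defining $K_f$ is nonnegative. Hence $K_{\ell\circ f}\le K_f$, and (7) applies. ∎

## Appendix B. Proofs of Theorems 2 and 3

We use the following consequence of Ming et al. (2026, Theorem 3.3). If $V_1,\dots,V_n$ are independent and nonnegative with mean one, then
$$\mathbb P\Big(\sup_{\lambda\in[0,1]}\prod_i(1-\lambda+\lambda V_i)\ge1/\alpha\Big)\le\alpha.\tag{12}$$

*Proof of Theorem 2.* Let $M=\sup f$. If $M=\infty$, the capped penalty is infinite. If $M=\mathbb E_Pf$, then $\bar f=M$ almost surely. We may therefore assume that $D=M-\mathbb E_Pf$ lies in $(0,\infty)$. Put $V_i=(M-f(W_i))/D$ and $\rho=e^\kappa+\kappa$.

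Suppose that coverage fails for some feature map. By (7), there is $t>0$ such that
$$\delta+\mathbb E\sup_w\{t(f(w)-M)-\min(c_n(U,w),\kappa)\}<-tD.$$
The supremum is at least $-\kappa$. It therefore dominates $g^c(U)$, where $g=\max\{t(f-M),-\kappa\}$ takes values in $[-\kappa,0]$. Lemma 3 gives
$$\delta+\bar g+tD<-\tfrac12e^{-\kappa}\sigma_n(g)^2.$$

Put $\xi_i=1-(g(W_i)-\bar g)/\rho$. For $x\le\kappa/\rho$, we have $\log(1-x)\ge-x-x^2/(2-2\kappa/\rho)$. Since $\rho-\kappa=e^\kappa$, it follows that
$$\frac\rho n\sum_i\log\xi_i\ge-\tfrac12e^{-\kappa}\sigma_n(g)^2>\delta+\bar g+tD.$$

Let $A=1+\bar g/\rho>0$ and $A'=tD/\rho$. Then $\xi_i\le A+A'V_i$ and $\rho\log(A+A')\le\bar g+tD$. With $\lambda=A'/(A+A')$, we obtain
$$\sum_i\log(1-\lambda+\lambda V_i)>n\delta/\rho=L.$$
Thus the event in (12) occurs. That event does not involve $\Phi$, which proves the first claim.

For the second claim, put $B=\sup f-\inf f$. In a feasible plan, the moves with $c_n>\kappa$ carry mass at most $\delta/\kappa$. Cancelling them shows that $\Delta^\kappa_\delta(f)\le\Delta_\delta(f)+B\delta/\kappa$.

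We have $\delta=\rho\kappa^4$, $\rho\le1+e\kappa$ and $\sigma_n(f)\le B/2$. By (3),
$$\Delta^\kappa_\delta(f)-\sigma_n(f)\sqrt{2L/n}\le\Big(\frac{e\sqrt2}4+\frac{7(1+e)}6\Big)B\kappa^3\le6B\kappa^3.\qquad∎$$

*Proof of Theorem 3.* With probability tending to one, $S_n$ is invertible. Put $\tilde h=S_n^{-1/2}h$ and $b_n=\max_{i,j}|\tilde h(W_i)-\tilde h(W_j)|$. Finite variance implies $b_n=o_P(\sqrt n)$.

The set $G_\delta=\{\mathbb E_Q\tilde h-\mathbb E_{P_n}\tilde h:Q\in\mathcal U_\delta\}$ is convex. Apply Theorem 1(a) to $\theta\cdot\tilde h$ for every unit vector $\theta$. This bounds the support function of $G_\delta$ from below, so $G_\delta$ contains the open centered ball of radius $\sqrt{2\delta}-eb_n\delta$. In the affine case, Theorem 1(b) places $G_\delta$ inside the closed centered ball of radius $\sqrt{2\delta}+b_n\delta/6$.

The equation $\mathbb E_Qh=0$ is feasible exactly when $G_\delta$ contains $-\mathbb E_{P_n}\tilde h$, a vector of length $\sqrt{T_n/n}$. Also $T_n\Rightarrow\chi^2_m$. Both claims follow by taking $\delta=(T_n\pm\epsilon)/(2n)$, whenever positive, for each fixed $\epsilon>0$. ∎

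## Appendix C. Proof of Theorem 4

Put $\varphi=\psi^*$. This function is finite and $C^2$, with $\nabla\varphi=(\nabla\psi)^{-1}$. Let $X\sim P$, and let $\nu$ be the law of $U=\nabla\psi(X)$. We perturb a linear loss, adapting the argument of Cui, Tong and Zahm (2024, Theorem 3.2).

**Lemma 4.** *For $g\in C_c^1(\Omega)$, there is $C$ such that $t(g(x')-g(x))-c_\psi(x,x')\le Ct^2$ for all $x,x'\in\Omega$ and $t>0$.*

*Proof.* Choose $\eta>0$ so that the closed $\eta$-neighborhood of the support of $g$ lies in $\Omega$. On that neighborhood, $\nabla^2\psi\succeq\gamma I$ for some $\gamma>0$.

We may assume that $x$ or $x'$ is in the support. Put $s=\min(|x'-x|,\eta)$. The segment from $x$ to $x'$ contains a piece of length $s$ in the neighborhood. Taylor's formula with integral remainder then gives $c_\psi(x,x')\ge\gamma s^2/2$. Also $|g(x')-g(x)|\le C's$. Maximizing over $s$ proves the claim. ∎

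*Proof of Theorem 4.* Suppose that $c_\psi$ is calibrated. Taking $\delta=t^2\sigma_P(f)^2/2$ in (7), condition (V) gives
$$\liminf_{t\to0}2K_f(t)/t^2\ge\sigma_P(f)^2\quad\text{for Lipschitz }f.\tag{13}$$

Write $K_\theta$ for $K_f$ when $f(x)=\theta\cdot x$, and let $s>\sqrt{\theta^T\Sigma\theta}$. By (E), $\Delta_\delta\le s\sqrt{2\delta}$ for all $\delta$ up to some $\delta_0>0$. Since $\Delta_\delta/\delta$ is nonincreasing, $t\Delta_\delta-\delta\le0$ for $\delta\ge\delta_0$ when $t$ is small. For such $t$, (7) gives $K_\theta(t)\le s^2t^2/2$. Hence
$$\limsup_{t\to0}2K_\theta(t)/t^2\le\theta^T\Sigma\theta.\tag{14}$$

Fix $G\in C_c^1(\mathbb R^d)$. Put $g=G\circ\nabla\psi$, $f(x)=\theta\cdot x+g(x)$ and $X_t=\nabla\varphi(U+t\theta)$. Conjugacy gives
$$t\theta\cdot x'-c_\psi(X,x')=\varphi(U+t\theta)-\varphi(U)-c_\psi(X_t,x').$$
Applying Lemma 4 at the point $X_t$, we get
$$K_f(t)\le K_\theta(t)+t\,\mathbb E[G(U+t\theta)-G(U)]+Ct^2,$$
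where $C$ does not depend on $\theta$. By (13) and (14),
$$\operatorname{Var}(\theta\cdot X+g(X))\le\theta^T\Sigma\theta+2\theta\cdot\mathbb E\nabla G(U)+2C.$$
Thus $\theta\cdot\mathbb E[Xg(X)-\nabla G(U)]\le C$ for every $\theta$. This forces
$$\int(\nabla G-G\,\nabla\varphi)\,d\nu=0.$$

Take $G=\chi e^\varphi$ with $\chi\in C_c^\infty(\mathbb R^d)$. It follows that the measure $e^\varphi\nu$ has zero distributional gradient, so it is a multiple of Lebesgue measure. Since $\nabla\varphi(U)\sim P$, (M1) identifies $\varphi$, up to an additive constant, as the moment potential.

Conversely, suppose that $\Omega$ is bounded and $\varphi$ is the moment potential. Then $\varphi$ is Lipschitz and $U$ has density $e^{-\varphi}$. For Lipschitz $g$, put $\varphi_1=(\psi-g)^*$ and $g^c=\varphi_1-\varphi$. Since $\varphi_1^*\le\psi-g$ on $\Omega$, (M2) gives $\mathbb Ee^{-g^c(U)}\le e^{-\mathbb E_Pg}$.

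This is (8) with $P$ in place of $P_n$. The rest of Appendix A applies unchanged, with $B=\sup_\Omega f-\inf_\Omega f<\infty$. It yields (2) and (3) at $P$, and hence (V) and (E). ∎

## Appendix D. Proof of Theorem 5

Almost surely, the empirical mean and covariance converge, $\max_{i\le n}|X_i|=o(\sqrt n)$, and the centered empirical measures converge to $P$ in the 1-Wasserstein distance. We work on this event.

Translating $\varphi_n$ only relabels the marks. By (M3), we may assume $e^{-\varphi_n}\to e^{-\varphi}$ in $L^1$. Every subsequence then has a further subsequence along which $\varphi_n\to\varphi$ almost everywhere. By convexity, $\varphi_n\to\varphi$ locally uniformly.

Fix a positive sequence $t_n=O(n^{-1/2})$. Let $x_n(u)$ be the observation whose cell contains $u$, which is defined almost everywhere. For a function $F(x,x')$, set
$$A_n[F](u)=t_n^{-2}\sup_{x'}\{t_nF(x_n(u),x')-c_n(u,x')\}.$$
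We use three choices of $F$:
$$F_\theta=\theta\cdot(x'-x),\qquad F_f=f(x')-f(x),\qquad F_*=M\|x'-x\|_\infty,$$
where $M>0$ is chosen so that $|F_f|\le F_*$.

*Step 1: linear functions.* For $\chi\in C_c^\infty$, identity (9) gives
$$\int\chi A_n[F_\theta]\,du=\int\varphi_n(u)\,\frac{\chi(u-t_n\theta)-\chi(u)+t_n\theta\cdot\nabla\chi(u)}{t_n^2}\,du\longrightarrow\frac12\int\chi\,\theta^T\nabla^2\varphi\,\theta\,du.$$
Since $A_n[F_\theta]\ge0$ and the densities converge locally uniformly, we have the vague convergence
$$A_n[F_\theta]\,d\mu_n\longrightarrow\tfrac12\,\theta^T\nabla^2\varphi\,\theta\ e^{-\varphi}du.\tag{15}$$

Integration by parts with a cutoff shows that the limit has mass $\frac12\int(\theta\cdot\nabla\varphi)^2e^{-\varphi}=\frac12\theta^T\Sigma\theta$. By (11), the upper limit of the masses on the left is no larger. Therefore (15) holds weakly.

Moreover, $A_n[F_*]\le\sum_{j,\pm}A_n[F_{\pm Me_j}]$, where the $e_j$ are the coordinate vectors. Hence the measures $A_n[F_*]\,d\mu_n$ are tight and have bounded mass.

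*Step 2: profitable moves are local.* For every $v$, conjugacy gives
$$c_n(u,x')\ge\varphi_n(u)-\varphi_n(u+v)+v\cdot z(x').$$
Let $u$ range over a compact set. Choose $v$ of fixed length $s\le1$ in the direction of $x'-\nabla\varphi(u)$. Then, uniformly in $u$ and $x'$,
$$c_n(u,x')\ge s|x'-\nabla\varphi(u)|-Cs^2-o(1).$$
Since $s$ is arbitrary, taking $x'=x_n(u)$ shows that $x_n(u)\to\nabla\varphi(u)$ uniformly.

For fixed $C'$, the same bound now shows that all $x'$ with $c_n(u,x')\le C't_n|x'-x_n(u)|$ converge uniformly to $\nabla\varphi(u)$. Only such points matter in $A_n[F_f]$ and $A_n[F_\theta]$, because these suprema are nonnegative.

*Step 3: linearization.* Fix $\eta\in(0,1)$ and a large cube. Partition it into small cubes $I$ with centers $u_I$, and put $\theta_I=\nabla f(\nabla\varphi(u_I))$. For a fine enough partition and large $n$, Step 2 gives $|F_f-F_{\theta_I}|\le\eta F_*$ at all relevant points when $u\in I$. Consequently, on $I$,
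$$(1+\eta)A_n[F_{\theta_I/(1+\eta)}]-\eta A_n[F_*]\ \le\ A_n[F_f]\ \le\ (1-\eta)A_n[F_{\theta_I/(1-\eta)}]+\eta A_n[F_*].$$
Outside the large cube, $0\le A_n[F_f]\le A_n[F_*]$.

Integrate against $\mu_n$ and use (15), whose limit gives no mass to cube boundaries. Then let the mesh and $\eta$ tend to zero, and enlarge the cube using tightness. We obtain
$$K_f(t_n)/t_n^2\longrightarrow\mathcal E(f)/2.$$

*Step 4: the penalty.* Put $q_n(s)=K_f(s\sqrt{\delta_n})/(s\delta_n)$. These functions are nonnegative and nondecreasing, and they converge pointwise to $s\mathcal E(f)/2$. The convergence is therefore uniform on bounded intervals, and monotonicity controls large $s$. By (7),
$$\frac{\Delta_{\delta_n}(f)}{\sqrt{\delta_n}}=\inf_{s>0}\Big\{\frac1s+q_n(s)\Big\}\longrightarrow\sqrt{2\mathcal E(f)}.\qquad∎$$

## Appendix E. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $\Delta=\Delta_\delta(f)$. Let $\widehat\Gamma(\lambda)$ be the average in (6), and let $\Gamma(\lambda)$ be its expectation. The summands are independent, lie in $[0,B]$, and are nonincreasing in $\lambda$. By (7), $\Delta=\inf_\lambda\{\lambda\delta+\Gamma(\lambda)\}$. In particular $\mathbb E\widehat\Delta_\delta(f)\le\Delta$, which settles the case $\Delta=0$.

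Otherwise put $\lambda_j=j\epsilon\Delta/\delta$, so that $\Gamma(\lambda_j)\ge(1-j\epsilon)\Delta$. By Chernoff's bound, for each $j\ge1$ the inequality
$$\widehat\Gamma(\lambda_j)\ge(1-(j+1)\epsilon)\Delta$$
fails with probability at most $\exp(-n\epsilon^2\Delta/(2B))$. It cannot fail when $j\ge1/\epsilon$. If all these inequalities hold, then for $\lambda\in(\lambda_{j-1},\lambda_j]$,
$$\lambda\delta+\widehat\Gamma(\lambda)\ge\lambda_{j-1}\delta+\widehat\Gamma(\lambda_j)\ge(1-2\epsilon)\Delta.$$

For the upper bound, choose $\lambda$ with $\lambda\delta+\Gamma(\lambda)\le(1+\epsilon/2)\Delta$, and put $s=3\epsilon\Delta/2$. Chernoff's bound gives
$$\mathbb P\big(\widehat\Gamma(\lambda)>\Gamma(\lambda)+s\big)\le\exp\Big(-\frac{ns^2}{B(2\Gamma(\lambda)+s)}\Big)\le\exp\Big(-\frac{n\epsilon^2\Delta}{2B}\Big).$$
A union bound finishes the proof. ∎

*Proof of Proposition 2.* Some feasible plan moves mass $p>s$ from the inner sphere into $\{f>0\}$. Each such move has length at least $\sqrt d$, and their average cost is at most $\delta/p$. Hence there is a vector $v$ with $|v|\ge\sqrt d$ and $\omega(v)\le\delta/p$.

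Put $\theta=v/|v|$. Translating a fraction $p$ of the mass by $v$ is feasible and raises the mean of $\theta\cdot x$ by $p|v|$. If $\omega$ is quadratic, translating all the mass by $\sqrt p\,v$ is feasible and raises it by $\sqrt p\,|v|$. ∎
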